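# Smoothing Solves Uniformly Random Linear Mixed Complementarity Problems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear mixed complementarity problem on a centered cube, with a bounded constant term and a matrix whose graph is a uniformly distributed subspace. We prove that a randomized smoothing algorithm finds an exact solution with probability tending to one. It uses polynomially many real arithmetic operations and evaluations of a fixed smoothing function. No monotonicity or regularity is assumed. The smoothing function comes from the curve shortening flow, and the smoothing path is replaced by a random walk in the near null space of the Jacobian matrix.

## 1 Introduction

Let $f(x)=Ax+q$. The mixed complementarity problem on $[-\omega,\omega]^n$ asks for a point $x$ of this cube such that

$$
f_i(x)=0\ \text{ if } |x_i|<\omega,\qquad f_i(x)\ge0\ \text{ if } x_i=-\omega,\qquad f_i(x)\le0\ \text{ if } x_i=\omega. \tag{1.1}
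$$

A solution always exists. Finding one is PPAD-hard, because (1.1) includes two-action polymatrix games [4].

Gabriel and Moré [9], extending Chen and Mangasarian [2], replace the median function by a smooth function $p_\lambda$. They approximately minimize the norm of $r_\lambda(x)=x-p_\lambda(x-f(x))$ while $\lambda$ tends to zero, and they prove that regular limit points are solutions. They leave open whether the normal density has special advantages. Polynomial bounds for smoothing methods are now known for convex conic programs [3]. None of these results applies when the Jacobian matrix keeps becoming singular along the path.

We show that a suitable smoothing succeeds on most problems, with no regularity condition. Call $A$ *uniformly random* if its graph is uniformly distributed among the $n$-dimensional subspaces of $\mathbb R^{2n}$. Equivalently, $A=A_1^{-1}A_2$ for independent standard Gaussian matrices $A_1,A_2$. The diagonal entries of $A$ have independent random signs, so $A$ is a $P_0$-matrix with probability at most $2^{-n}$.

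**Theorem 1.1** *Fix $\omega>0$ and $\bar q>0$. There is a randomized algorithm that, for uniformly random $A$ and any fixed $q$ with $\|q\|_\infty\le\bar q$, returns an exact solution of (1.1) with probability $1-o(1)$ as $n\to\infty$. It uses $O(n^{46})$ operations. An operation is a real arithmetic operation or comparison, a Gaussian draw, or an evaluation of an elementary function or of the functions $p_\lambda,p_\lambda'$ of Definition 2.1.*

The closest earlier work is of two kinds. Todd [18] bounded the expected number of pivots of a lexicographic Lemke method under sign invariance, but for a general matrix that method may stop without a solution. Megiddo [11] showed that the usual ray of Lemke's method meets exponentially many complementary cones on average in a spherically symmetric model. For random real polynomial systems of moderate degree in $d$ variables, Montanari and Subag [13] gave a polynomial algorithm when $O(\sqrt{d\log d})$ equations are omitted. Our system is square and nonsmooth.

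Several ideas are borrowed. Random walks inside linear constraints appear in [10], and incremental algorithms for random objectives in [12, 16]. The martingale description of curvature flow is due to Soner and Touzi [15]. Conditioning a Gaussian matrix on the iterates follows Bolthausen [1]. The first step in the proof of Lemma 5.1 is in the spirit of the measure decompositions in [8].

Section 2 studies the smoothing function. Section 3 bounds what a sequence of linear solves reveals about the matrix. Section 4 follows the path until at most $\log n$ indices are undecided. Section 5 shows that some choice for these indices gives an exact solution.

Throughout, $\delta>0$ is a sufficiently small absolute constant and $n$ is large. The letters $c,C$ denote positive constants independent of $\delta$; those in exponents are absolute. Norms are Euclidean unless marked. We use the Chernoff, Bernstein, Hanson–Wright and Johnson–Lindenstrauss inequalities freely [19].

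## 2 Smoothing Functions

Write $z_i=x_i-f_i(x)$ and $v_i=x_i+f_i(x)$. Then (1.1) says that each *component* $w_i=(z_i,v_i)$ lies on the graph $\Gamma$ of

$$
\phi_0(z)=2\,\mathrm{mid}(-\omega,\omega,z)-z .
$$

This curve has three straight *pieces*, which meet at right angles at two *corners*. Let $\mathrm{dist}(z)$ be the distance from $z$ to $\{\pm\omega\}$.

**Definition 2.1** *Let $\phi$ solve the curve shortening equation*

$$
\phi_\tau=\tfrac12\sigma^2\phi_{zz},\qquad \sigma=(1+\phi_z^2)^{-1/2},\qquad \phi(\cdot,0)=\phi_0, \tag{2.1}
$$

*and set $p_\lambda(z)=\frac12(z+\phi(z,\lambda^2))$.*

By Ecker and Huisken [6], applied to smooth odd approximations of $\phi_0$, there is an odd solution that is smooth for $\tau>0$ and satisfies

$$
|\phi_z|\le1,\qquad |\partial_z^j\phi|\le C_j\tau^{(1-j)/2}\quad(j\ge1). \tag{2.2}
$$

We fix such a solution. Thus $\frac12\le\sigma^2\le1$. The unit tangent is $t=\sigma\,(1,\phi_z)$. We measure errors by $g=v-\phi(z,\tau)$, which is twice the smooth residual.

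**Lemma 2.2** *For $\eta\in(0,1)$, $\tau=\lambda^2$, $z\ne\pm\omega$ and $0\le j\le4$,*

$$
\lambda^{j-1}|\partial_z^j(\phi-\phi_0)|\le C_\eta\exp\!\big(-(1-\eta)\,\mathrm{dist}(z)^2/\tau\big).
$$

*Moreover, $|p_\lambda'|\le C_\eta\lambda^{\eta-1}$ for $\lambda\ge1$.*

Proof. Suppose that a function on a unit interval has bounded derivatives of every order and is bounded by $\varepsilon\le1$. By interpolation, its first four derivatives are bounded by $C_\eta\varepsilon^{1-\eta}$. After rescaling by $\lambda$, it therefore suffices to treat $j=0$ and to show that $|p_\lambda|\le\omega$.

Let $Z$ be the martingale that starts at $z$ and has diffusion coefficient $\sigma(Z_s,\tau-s)$ at time $s$. Itô's formula gives $\phi(z,\tau)=\mathbb E\phi_0(Z_\tau)$, so $|p_\lambda|\le\omega$. Also, $\phi-\phi_0$ is the mean of a 2-Lipschitz function of $Z_\tau$ that vanishes on the piece containing $z$. Since $\sigma\le1$, this mean is at most $C\lambda\exp(-\mathrm{dist}(z)^2/2\tau)$ in absolute value.

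By interpolation, there is $K_\eta\ge1$ such that $\sigma^2\le(1+\eta)/2$ when $\mathrm{dist}(z)\ge K_\eta\sqrt\tau$. The exponential martingale inequality then gives

$$
\mathbb P(Z\text{ comes within }K_\eta\lambda\text{ of a corner})\le C_\eta\exp\!\big(-(1-2\eta)\,\mathrm{dist}(z)^2/\tau\big). \tag{2.3}
$$

Only these paths contribute to the mean, and their conditional contribution is at most $2\lambda$. ∎

Given a large *size* $M$, define

$$
R=M^\delta,\qquad N=\lceil R^{241}\rceil,\qquad (1-\theta)^N=R^{-2},\qquad \ell=\log M,\qquad \Lambda=M^{\sqrt\delta}.
$$

Then $\theta\le R^{-240}$. The number $\Lambda$ exceeds every power $M^{C\delta}$ that occurs below, and it is smaller than every power $M^c$. A quantity is *negligible* if it is smaller than any fixed power of $1/M$. We write $a\lesssim b$ if $a\le M^{o(1)}b$ up to a negligible term, with lengths measured in units of $\lambda$.

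The *ideal walk* of one component is

$$
w^{j+1}=w^j+\sqrt{\theta\tau_j}\;\xi_j\,t(z^j,\tau_j),\qquad \tau_j=(1-\theta)^j\lambda^2,\qquad 0\le j<N,
$$

where the $\xi_j$ are independent standard normal variables. Put $W(z,\tau)=\sum_{a=\pm\omega}e^{-(z-a)^2/\tau}$. Let $W_j$ and $g_j$ be the values of $W$ and $g$ along the walk.

**Lemma 2.3**

*(a) For every $a$, the sequence $\tau_j^{-1}\exp(-(z^j-a)^2/\tau_j)$ is a submartingale. While $\tau_j$ exceeds a constant, $\tau_j^{-1}$ may be replaced by $\tau_j^{-3/4}$.*

*(b) We have $\mathbb P(\mathrm{dist}(z^N)\le\lambda)\lesssim W_0$ and*

$$
R^{-2}W_0\le\mathbb EW_N\lesssim R^{-1/2}W_0,\qquad \mathbb E\max_jW_j\lesssim R^2W_0 .
$$

*(c) Except with negligible probability, $|z^j-z^0|\le\ell\lambda$ for all $j$, and $|g_N-g_0|\lesssim\sqrt\theta\,\lambda\max_jW_j$.*

*(d) Let $\lambda\le\omega$, and choose either piece at the corner nearest to $z^0$. With probability $\gtrsim W_0$, the walk ends over this piece with $\mathrm{dist}(z^N)\ge2\lambda/\ell^2$.*

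Proof. We use the identity

$$
\mathbb E\,e^{-(z+s\xi)^2/\tau'}=(1+2s^2/\tau')^{-1/2}\,e^{-z^2/(\tau'+2s^2)}
$$

with $\tau'=(1-\theta)\tau$ and $s^2=\theta\tau\sigma^2$. Here $\tau'+2s^2\ge\tau$, and the first factor is at least $1-\theta$. For large $\tau$, Lemma 2.2 gives $\sigma^2\le\frac34$, and the factor is then at least $(1-\theta)^{3/4}$. This proves (a). The same identity shows that $\tau_j^{-1/4}\exp(-(z^j-a)^2/2\tau_j)$ is a supermartingale.

The proof of (2.3) applies to the walk and gives the first claim of (b). Choose $j_*$ with $\sqrt{\tau_{j_*}}\in[\lambda/2\ell^3,\lambda/\ell^3]$. By (2.3), the mean of $\sum_a\exp(-(z^{j_*}-a)^2/2\tau_{j_*})$ is $\lesssim W_0$. The supermartingale, started at $j_*$, now gives the upper bound on $\mathbb EW_N$. The other two bounds follow from (a) and Doob's inequality.

Except with negligible probability, $|\xi_j|\le\ell$ and $|z^{j'}-z^j|\le\ell\sqrt{\tau_j}$ for all $j<j'$. On this event, Taylor's formula, (2.1) and Lemma 2.2 give

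$$
g_{j+1}-g_j=\tfrac12\theta\tau_j\sigma^2\phi_{zz}\,(1-\xi_j^2)+\varepsilon_j,\qquad |\varepsilon_j|\lesssim\theta^{3/2}\sqrt{\tau_j}\,W_j .
$$

The main terms are martingale differences with coefficients $\lesssim\theta\sqrt{\tau_j}W_j$. Apply Bernstein's inequality, stopping when $W_j$ first exceeds each dyadic level. This proves (c).

For (d), let $a$ lie over the chosen piece at distance $4\lambda/\ell^2$ from the corner. By (a), $\mathbb E\exp(-(z^{j_*}-a)^2/\tau_{j_*})\gtrsim W_0$. Hence $|z^{j_*}-a|\le\lambda/\ell^2$ with probability $\gtrsim W_0$. The remaining motion is at most $\lambda/\ell^2$, except with negligible probability. ∎

Part (c) explains the choice of (2.1). A random motion along the curve compensates for the decrease of the smoothing parameter.

## 3 Random Linear Systems

The points $(x,f(x))$ form an affine space $w^0+E$, where $w^0$ corresponds to $(0,q)$ and $E$ is uniformly distributed. We append $\bar n=n^{15}$ unconstrained *dummy* coordinates. To do so, sample a Gaussian $2n\times n$ matrix conditioned to have range $E$, and add $\bar n$ independent Gaussian rows. Then sample a Gaussian matrix $B$ with $\bar n+n$ rows, conditioned to have the resulting range as its null space. Unconditionally, $B$ is standard Gaussian. We seek $w$ with $B(w-w^0)=0$ and all $w_i\in\Gamma$.

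The algorithm examines $B$ only through *queries*. Anything determined by the results of earlier queries, the *history*, is called *known*. After an orthogonal transformation, the rows of $B$ split into known rows and an unknown block $G$. The algorithm may append *artificial* coordinates, which must vanish in a solution. A new artificial column is zero in the known rows and standard Gaussian in $G$.

Let $V$ be the span of the steps taken so far, and let $\Omega$ be the orthogonal projector onto $V^\perp$. We write $\Omega(y)=y^T\Omega y$. A query uses a known subspace $\mathcal X_0$ that is annihilated by the known rows and on which $\Omega$ is positive definite.

- A *walk query* returns a uniformly random unit vector of $\mathcal X_0\cap\ker G$, in the metric $\Omega$.
- A *correction query* also uses a known linear map $L$ and a known vector $d$. The vector $d$ is annihilated by the known rows, is $\Omega$-orthogonal to $\mathcal X_0$, and has $\Omega(d)>0$. The query returns the step $d+y$, where $y\in\mathcal X_0$ minimizes $\Omega(y)+\|Ly\|^2$ subject to $G(d+y)=0$. It also returns the multiplier $u$ and the row $u^TG$, which becomes a known row.

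Query $j$ has a size $M_j$. Our queries will satisfy two conditions.

**(Q1)** The sizes do not increase, and at most $x^{C\delta}$ queries have size at most $x$.

**(Q2)** The dimension of $\mathcal X_0$, or of $\mathcal X_0\cap\ker L$ in a correction, exceeds the number of rows of $G$ by at least $\sqrt{M_j}/2$.

**Lemma 3.1** *Given the history, the law of $G$ is the law $\gamma$ of independent $N(0,\Omega)$ rows, reweighted by*

$$
\prod_j\det(G_jS_jG_j^T)^{a_j},\qquad a_j\in\{\tfrac12,1\}.
$$

*Here $G_j$ is the unknown block before query $j$, and $S_j$ is known. In the metric $\Omega$ of that time, $0\preceq S_j\preceq I$, and $S_j$ is the identity on the subspace in (Q2).*

Proof. Earlier weights are carried along under conditioning. It therefore suffices to treat one query on a standard Gaussian $G$.

Consider a walk query in which $\mathcal X_0\cap\ker G$ is a line. Write $G=(b,G_0)$ on $\mathcal X_0$, with $G_0$ square, and write the null vector as $(1,y)$. The substitution $b=-G_0y$ has Jacobian $|\det G_0|$. Given $y$, the matrix is thus Gaussian conditioned to annihilate $(1,y)$, with weight $|\det G_0|$. This weight is proportional to $\det(GSG^T)^{1/2}$, where $S$ projects onto $\mathcal X_0$. For a larger null space, add independent Gaussian rows until it is a line. Integrating out these rows leaves a weight of the same form.

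For a correction, let $S$ be $(I+L^TL)^{-1}$ on $\mathcal X_0$ and zero on its orthogonal complement. Then $y=SG^Tu$ and $Gd=-GSG^Tu$. The column $Gd$ is independent of the restriction of $G$ to $d^\perp$. Replacing this column by the variable $u$ has Jacobian $\det(GSG^T)$. Once $u$ and $u^TG$ are fixed, so is $y$. The other rows are then Gaussian conditioned to annihilate $d+y$, with this weight. ∎

**Lemma 3.2** *Let $G$ be standard Gaussian with $k$ rows, let $S\succeq0$ have rank at least $k$, and put $X=\log\det(GSG^T)$. For $a\ge1$,*

$$
\log\mathbb Ee^{a(X-\mathbb EX)}\le Ca^2\log(2k).
$$

*If $S\preceq I$ and $\mathrm{tr}\,S\ge4k$, the right side may be replaced by $Ca^2k^2/\mathrm{tr}\,S$.*

Proof. Diagonalize $S$. By the Cauchy–Binet formula, $e^X$ is proportional to a convex combination of squared $k\times k$ Gaussian determinants. Minkowski's inequality bounds its $L^a$ norm from above by that of one term. Jensen's inequality bounds its mean logarithm from below by that of one term. Each term is a product of independent variables $\chi_1^2,\dots,\chi_k^2$, and $\chi_j^2$ contributes at most $Ca^2/j$. This proves the first bound.

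For the second, put $T=\mathrm{tr}\,S$. Expanding row by row writes $e^X$ as a product of $k$ Gaussian quadratic forms. Given the preceding rows, each form has a matrix between $0$ and $I$ with trace in $[T-k,T]$. Its cumulants are at most those of $\chi^2_T$, so its $a$-th moment is at most $T^ae^{2a^2/T}$. By concavity, its mean logarithm is at least that of $\chi^2_{\lfloor T-k\rfloor}$, hence at least $\log T-Ck/T$. ∎

The next lemma says that large queries have almost no influence on a few rows.

**Lemma 3.3** *Let $k$ be large. Given the history and all but $k$ rows of $G$, the density $\rho$ of these $k$ rows with respect to $\gamma$ satisfies $\log\int\rho^2d\gamma\le k^{C\delta}$. If all queries so far have size at least $k^{10}$, the bound is $C/k^2$.*

Proof. Fixing rows replaces $S_j$ by a Schur complement. This matrix is at most $I$, and by (Q2) it has at least $\sqrt{M_j}/2$ unit eigenvalues. The later steps change the row covariance by a projector of rank at most $M_j^{C\delta}$. So weight $j$ has the form in Lemma 3.2, with trace at least $\sqrt{M_j}/4$.

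Put $s_j=CkM_j^{-1/4}$ if $M_j\ge k^{10}$, and $s_j=C\sqrt{\log k}$ otherwise. Apply Jensen's inequality to the normalizing constant, and Hölder's inequality with exponents $(\sum_is_i)/s_j$ to the product. This gives $\log\int\rho^2d\gamma\le4(\sum s_j)^2$. By (Q1), the first group contributes at most $C/k$ to $\sum s_j$, and the second at most $k^{C\delta}$. ∎

We say that a law $P$ is *dominated by $Q$ at level $p$* if

$$
P\le\exp(p^{C\delta})\,Q+P',
$$

where $P'$ has mass at most $\exp(-p^\delta)$. The *covariance* of a linear map $F$ on a subspace $\mathcal X$ is $FF^*$, with the adjoint taken in the metric $\Omega$. For a single functional we call it the *variance*.

**Lemma 3.4** *Let $p\le4n$ be large, and obtain $G'$ from $G$ by deleting at most $p$ rows. Let $\mathcal X$ be a known subspace on which $\Omega$ is positive definite, with $\dim(\mathcal X\cap\ker G')\le p$. Let $F$ consist of at most $p$ known functionals with covariance $I+O(p^{-3})$. If $\Theta$ is a uniformly random $\Omega$-orthonormal basis of $\mathcal X\cap\ker G'$, then the conditional law of*

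$$
\Xi=\sqrt{\bar n}\,F\Theta
$$

*is dominated by the standard Gaussian law at level $p$.*

Proof. Put the deleted rows last. Let $k_0$ be the number of rows of $G$, and halve it repeatedly until it reaches $k_*\in[p^{14},2p^{14}]$. Let $\mathcal X_i$ be the subspace of $\mathcal X$ annihilated by all but the last $k_i$ rows.

If those $k_i$ rows had law $\gamma$, then $\mathcal X_{i+1}$ would be uniform in $\mathcal X_i$. The covariance of $F$ would then be multiplied by $\dim\mathcal X_{i+1}/\dim\mathcal X_i$, with relative error at most $k_i^{-1/4}$, except with probability $\exp(-c\sqrt{k_i})$. By Lemma 3.3 and the Cauchy–Schwarz inequality, the same holds under the true law with a smaller $c$. So, except with probability $e^{-p}$, the covariance on the last subspace $\mathcal X_*$ is $(\dim\mathcal X_*/\bar n)(I+O(p^{-3}))$.

If the last $k_*$ rows had law $\gamma$, then $\Theta$ would be a uniform frame in $\mathcal X_*$. An $a\times b$ block $X$ of a uniform orthogonal matrix of order $D$ has density

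$$
c_D\det(I-X^TX)^{(D-a-b-1)/2},\qquad c_D\le(D/2\pi)^{ab/2};
$$

see [5]. The density of $\Xi$ would therefore be at most $C$ times the Gaussian density on $\{\|\Xi\|_F^2\le p^3\}$, and the complement would have probability at most $e^{-p}$. Finally, by Lemma 3.3 and Markov's inequality, $\rho\le\exp(p^{C\delta})$ outside an event of true probability $\exp(-2p^\delta)$. ∎

## 4 The Smoothing Path

The algorithm proceeds in stages. At the start of stage $s$ it has a point $w$ with $B(w-w^0)=0$, a parameter $\lambda=\lambda_s$, and a set $\mathcal A_{s-1}$ of *active* indices. Initially all indices are active. The size of the stage is

$$
M=M_s=\sum_{i\in\mathcal A_{s-1}}W(z_i,\lambda^2).
$$

It determines $R,N,\theta,\ell,\Lambda$ as in Section 2. We also put $e=R^{-12}$ and $k=M/R^8$. A subscript marks the value of a parameter at another stage or query.

If $\lambda M\le\omega/10$, the active indices with $\mathrm{dist}(z_i)>\lambda M$ become *frozen*. The remaining $m$ indices form $\mathcal A_s$. Let $e_i$ be the unit direction of the piece over $z_i$.

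Each query uses the following subspaces.

- $\mathcal T$ and $\mathcal N$ are spanned by the current tangents and normals of the active components.
- $\mathcal O$ is spanned by the $e_i$ of the frozen components and by the dummy coordinates.
- $\mathcal Z$ consists of $\lceil\sqrt M\rceil$ new artificial coordinates.
- $\mathcal K$ is spanned by the known rows, the steps of size at most $M^{200}$, and the vector $\hat w$. In a correction it also contains $\Omega d$.

Here $\hat w_r$ is the value of $w-w^0$ just after the correction of stage $r$, and $\hat w$ is the latest such vector, or zero if there is none. A prime denotes intersection with $\mathcal K^\perp$. We will have $\dim\mathcal K\le M^{C\delta}$. The analysis allows $M^{C\delta}$ further known vectors in $\mathcal K$.

**Correction.** Let $h$ change the coordinates $v_i$ so that $g_i=0$ for active indices and $w_i\in\Gamma$ for frozen ones. Let $h$ also cancel all artificial coordinates and put $\lambda M^{1/3}$ into one new artificial coordinate, the *marker*. Put $d=h+h'$, with $h'$ from Lemma 4.2. Make the correction query on $\mathcal X_0=\mathcal T'\oplus\mathcal N'\oplus\mathcal O'\oplus\mathcal Z$ with objective

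$$
\Omega(y)/\bar n+\kappa\|P_{\mathcal N}y\|^2,\qquad \kappa=m/k^2,
$$

and add $d+y$ to $w$. The new known row, scaled as in Lemma 4.3, is $Y_s$.

**Walk.** For $j=0,\dots,N-1$, use the tangents at time $\tau_j$ and make a walk query on $\mathcal T'\oplus\mathcal O'\oplus\mathcal Z$. Add $\sqrt{\theta\tau_j\bar n}$ times the result to $w$. Then put $\lambda_{s+1}=\lambda/R$, and choose a set $\mathcal B_s$ of $b_s=\lceil M/\sqrt R\rceil$ active indices with

$$
\mathrm{dist}(z_i)\ge\lambda/\ell^2,\qquad |Y_s(e_i)|\ge\tfrac14. \tag{4.1}
$$

Before stage 1 there is an *initial phase* of size $M_0=2n$. It starts at $w^0$ with $\lambda=R_0^{60}$ and performs 61 walks without corrections. Thus $\lambda_1=1/R_0$.

We prove the following properties by induction, for as long as $M_s\ge(\log n)^{1/2000}$.

**(H1)** We have $M_1\ge n^{0.9}$, $R_s^{-3}\le M_{s+1}/M_s\le R_s^{-1/3}$ and $m\le M^5$.

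**(H2)** At the start of a stage, the errors on $\mathcal A_{s-1}$ satisfy $\|g\|\le e\lambda\sqrt M$ and $\|g\|_\infty\le\Lambda^3\lambda$. For $s>1$ they also satisfy $\|g\|_1\le e\lambda M$. The artificial part of $w$ has norm at most $e\lambda\sqrt M$.

**(H3)** A step moves an active component by at most $2\Lambda^3\lambda$, and a component frozen at stage $r$ by at most $M_r^{1/10}\lambda$. The artificial part of a walk step has norm at least $\lambda M^{1/5}$. When freezing begins, at least $n^{0.9}$ indices freeze on the piece $x=\omega$.

**(H4)** The set $\mathcal B_r$ exists. On the space of later steps, $Y_r=\hat Y_r+Y_r'$. Here $\hat Y_r$ lies in the space $\mathcal N$ of that correction and has components of norm at most $2\ell_r$, while $\|Y'_r\|^2\le Ck_r$.

An index is discarded from $\mathcal B_r$ if, at the start of a later stage, it lies over another piece or within $\lambda_r/4\ell_r^2$ of a corner. We include in (H4) that at most $b_r/5$ indices are discarded.

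By (H1) there are $O(\delta^{-1}\log\log n)$ stages, which is $M^{o(1)}$ at every stage. Hence (Q1) and (Q2) hold. By (H3), a component frozen at stage $r$ stays on its piece, at distance at least $\lambda_rM_r/2$ from the corners. The next four lemmas assume (H1)–(H4) up to the present time.

**Lemma 4.1** *Let the vectors of $\mathcal X$ keep the frozen components on their lines and vanish on the artificial coordinates of earlier queries. The latest correction may be excepted if it came after freezing began. If $\Delta_j$ are the steps so far, then every functional $\psi$ satisfies*

$$
\sqrt{\mathrm{var}\,\psi}\le\|\psi\|+n^{-c}|\psi(\hat w)|+\Big(\sum_j\frac{\psi(\Delta_j)^2}{\lambda_j^2M_j^{1/3}}\Big)^{1/2}. \tag{4.2}
$$

*Before freezing begins, we require $\psi(\hat w)=0$.*

Proof. The variance is at most $\|\tilde\psi\|^2$ for any $\tilde\psi$ that agrees with $\psi$ on $\mathcal X$ and vanishes on $V$. The walk steps and the vectors $\hat w_r$ form a basis of $V$, and their artificial supports are disjoint. We can therefore change the value of a functional on any one of them separately. A unit change costs norm at most $(\lambda_jM_j^{1/5})^{-1}$ for a walk step, and $(\lambda_rM_r^{1/3})^{-1}$ for $\hat w_r$. In particular, $\Omega$ is positive definite on each $\mathcal X_0$.

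Start with the average of $x_i/\omega$ over the indices in the last claim of (H3). From the time of freezing on, this functional is one on each $\hat w_r$ and zero on the walk steps. For earlier queries it has these values up to $\Lambda^C\lambda$, and these queries have size at least $n^{1/5}$. Adjusting these values gives a functional $\psi_0$ with $\|\psi_0\|\le n^{-c}$. It vanishes on $\mathcal X$ and on all walk steps, and it is one on all $\hat w_r$.

The functional $\psi-\psi(\hat w)\psi_0$ has the value $\psi(\Delta_j)$ on a walk step and the value $\psi(\hat w_r-\hat w)$ on $\hat w_r$. Cancel these values. The vector $\hat w-\hat w_r$ is a sum of at most $M_r^{C\delta}$ later steps, so the Cauchy–Schwarz inequality gives (4.2). ∎

A vector of $\mathcal T'\oplus\mathcal N'\oplus\mathcal Z$, viewed as a functional, annihilates $\hat w$ and all steps of size at most $M^{200}$. Using (H3), $m\le M^5$ and $\Omega\preceq I$, we obtain:

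$$
\text{on }\mathcal X_0,\text{ orthonormal coordinates for }\mathcal T'\oplus\mathcal N'\oplus\mathcal Z\text{ have covariance }I+O(M^{-20}). \tag{4.3}
$$

For a walk query, $\mathcal N'$ is omitted from this statement.

The next lemma shows that the known rows do not obstruct later corrections.

**Lemma 4.2** *Let $h$ be supported on $\mathcal A_{s-1}$, on the nonzero artificial coordinates and on new ones. Suppose that $\sum_i\|h_i\|\lesssim a\lambda M$ and $\|h\|\lesssim a\lambda\sqrt M$. Then we can compute a combination $h'$ of the $e_i$ retained in the sets $\mathcal B_r$, such that the known rows annihilate $h+h'$ and*

$$
\|h'\|\lesssim R^{1/4}a\lambda\sqrt M,\qquad \max_i\|h_i'\|\lesssim R^{1/2}a\lambda .
$$

*At stage 1 we take $h'=0$, and the bound on $\sum_i\|h_i\|$ is not needed.*

Proof. Let $c_r$ be the sum of $\mathrm{sign}(Y_r(e_i))\,e_i$ over the retained indices of $\mathcal B_r$. Consider the matrix with entries $Y_r(c_{r'})/\sqrt{b_rb_{r'}}$. Its diagonal entries are at least $1/5$.

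The part $Y_r'$ contributes at most $C\sqrt{k_r/b_r}\le R_r^{-3}$ to an entry of row $r$. For $r'>r$, the part $\hat Y_r$ contributes at most $2\ell_r\sqrt{b_{r'}/b_r}\le R_r^{-1/7}$. For $r'<r$, its contribution is negligible. Indeed, the retained components were far from the corners at stage $r$, so by Lemma 2.2 their normals were almost orthogonal to $e_i$.

There are $R_r^{o(1)}$ entries in each row. The matrix is therefore diagonally dominant, and its inverse is bounded in the maximum norm. Also,

$$
|Y_r(h)|/\sqrt{b_r}\le 2\ell_r\sum_i\|h_i\|/\sqrt{b_r}+\|h\|\lesssim R^{1/4}a\lambda\sqrt M .
$$

Solving for $h'=\sum a_rc_r$ gives the same bound on each $|a_r|\sqrt{b_r}$. Both estimates follow. ∎

In a correction we thus have $\|d\|\lesssim R^{1/4}e\lambda\sqrt M$.

**Lemma 4.3** *Up to errors of at most $\lambda\exp(-N^2/2)$, the steps have the following form on the active components.*

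*(a) A walk step is $\sqrt{\theta\tau_j}\,\xi_it_i$.*

*(b) In a correction, $y_i=\alpha\xi_it_i+\beta\zeta_i\nu_i$, where $\nu_i$ is the unit normal.*

*The coordinates in $\mathcal Z$ have the same form as the tangential ones. Given the history, these data are dominated, at level $\min(M^6,4n)$, by a law under which the $\xi_i,\zeta_i$ are standard normal and independent of each other and of $\alpha,\beta$. Except with probability $e^{-ck}$ under that law,*

$$
\alpha\le C\|d\|/\sqrt k,\qquad \beta\le C\|d\|\sqrt k/m,
$$

*and $Y_s$ is within $C\sqrt k$ of $\varrho\,(\zeta_i\nu_i)_i$ on the space of later steps, for some $\varrho\in[\frac12,2]$.*

Proof. For (a), apply Lemma 3.4 and (4.3) to the coordinates in $\mathcal T'\oplus\mathcal Z$. In the at most $M^{C\delta}$ missing directions of $\mathcal T$, insert independent normal noise of standard deviation $\exp(-N^2)$. This multiplies the density bound by at most $\exp(M^{C\delta})$. We use the same device in (b).

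For (b), consider the span of $\mathcal T,\mathcal N,\mathcal O,\mathcal Z$, the marker and $d$. In this span, choose a complement $\mathcal X$ of the intersection with $V$ that contains $\mathcal X_0$ and $d$. Decompose $\mathcal X$ into $\mathcal X_0$ and its $\Omega$-orthogonal complement, which has dimension at most $M^{C\delta}$. Let $F_K$ be $\Omega$-orthonormal coordinates on this complement. Let $F_N$ and $F_T$ be the coordinates of the $\mathcal X_0$ part in $\mathcal N'$ and in $\mathcal T'\oplus\mathcal Z$. By Lemma 3.4, we may take the corresponding matrices $\Xi_K,\Xi_N,\Xi_T$ to be independent and standard Gaussian.

Write $d+y=\sqrt{\bar n}\,\Theta a$ and $b=F_Kd$, so that $\|b\|\le\|d\|$. Then $a$ minimizes $a^TSa$ subject to $\Xi_Ka=b$, where $S=I+\kappa\Xi_N^T\Xi_N$. Hence

$$
a=S^{-1}\Xi_K^T\mu,\qquad \Xi_KS^{-1}\Xi_K^T\mu=b .
$$

Both dimensions of $\Xi_N$ are $m+O(\sqrt M)$. Szarek [17] proved that, for $j\le m/2$, the $j$-th smallest singular value of a square standard Gaussian matrix of order $m$ lies between $cj/\sqrt m$ and $Cj/\sqrt m$, except with probability $Ce^{-cj^2}$. By interlacing, the $j$-th smallest eigenvalue of $S-I$ is comparable to $j^2/k^2$ for all $j\ge k$. So each of $S^{-1}$, $S^{-2}$ and $S^{-2}(S-I)$ has norm at most one and trace comparable to $k$. The Hanson–Wright inequality for $\Xi_K$ now gives

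$$
\|\mu\|\asymp\|b\|/k,\qquad \|a\|\asymp\|b\|/\sqrt k,\qquad \|\Xi_Na\|\asymp\|b\|\sqrt{k/m},
$$

except with probability $e^{-ck}$.

The vector $\Xi_Ta$ is $\alpha=\|a\|$ times an independent standard Gaussian vector. The direction of $\Xi_Na$ is uniform and independent of the norms above. Multiplying this direction by an independent $\chi$ variable defines $\zeta$, and hence $\beta$.

Finally, the functional

$$
(d+y)^T\Omega/\bar n+\kappa(\Xi_Na)^TF_N-\mu^TF_K
$$

annihilates $\mathcal X\cap\ker G$, and on $\mathcal X_0$ it is proportional to the gradient of the objective. It is therefore the new row. Scale it so that $\kappa\Xi_Na$ has norm $\sqrt m$. The first and last terms then have norm at most $C\sqrt k$, because $\Omega\preceq I$. By (4.3), the middle term has norm at most $(1+CM^{-20})\sqrt m$. Its restriction to $\mathcal N'$ already has norm $\sqrt m$, so it differs from that restriction by at most one. ∎

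**Lemma 4.4** *With probability $1-o(1)$, no frozen component is the first to violate (H3).*

Proof. Let $i$ be frozen at stage $r$, and let $\psi$ be its coordinate along $e_i$. Put $X_j=|\psi(\Delta_j)|/\lambda_j$. By (4.2), the variance of $\psi$ at query $j$ is at most

$$
U_j=C\Big(1+\sum_{j'<j}X_{j'}^2M_{j'}^{-1/3}\Big).
$$

This is at most $C$ at the time of freezing.

Apply Lemma 3.4, raising the level to $(\log M_r)^{2/\delta}$ if that is larger. Put $T_j=\Lambda_j+(\log M_r)^C$. For a walk step we get $X_j\le T_j\sqrt{U_j}$, except with probability $2\exp(-\log^2M_r)$.

For a correction, split $\psi$ into a combination of the functionals $F_N$ and an uncorrelated remainder. The covariance on $\mathcal X_0$ is the Euclidean one plus a positive semidefinite term, and this term is $O(M^{-20})$ on $\mathcal N'$. The combination therefore has norm at most $CM^{-10}\sqrt{U_j}$. Under the dominating law, the row of $\Xi$ for the remainder is independent of $a$. In both cases, then, $X_j\le2\Lambda_j^3+T_j\sqrt{U_j}$, and so

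$$
U_{j+1}\le U_j\big(1+C(\Lambda_j^6+T_j^2)M_j^{-1/3}\big).
$$

The factors with $M_j$ above a fixed power of $\log M_r$ have a bounded product. By (Q1), there are at most $\sqrt{\log M_r}$ other factors, and each is at most $(\log M_r)^C$. Thus $U_j\le M_r^{o(1)}$, and the step has length at most $M_r^{1/10}\lambda_j$.

At most $M_r^6$ indices freeze at stage $r$, and at most $M_r$ queries follow. A union bound completes the proof. ∎

**Theorem 4.5** *With probability $1-o(1)$, properties (H1)–(H4) hold at all stages with $M_s\ge(\log n)^{1/2000}$.*

Proof. Fix a stage and condition on its start. Multiply the density bounds in Lemma 4.3 over its $N+1$ queries. An event that has probability at most $e^{-\Lambda/2}$ for independent normal variables then has true probability at most $\exp(-M^\delta/2)$. These bounds sum to $o(1)$ over the stages. We may therefore argue with independent normal variables, conditionally on $\alpha$ and $\beta$.

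All these variables are at most $\Lambda$ in absolute value. One step then magnifies a perturbation by a factor of at most $M$. So the errors in Lemma 4.3 remain negligible, and the active components follow independent ideal walks after the correction. The bounds in (H3) on active components and on artificial parts follow.

Call an index *exceptional* if one of its variables exceeds $\ell$ or if Lemma 2.3(c) fails for it. There are at most $C\Lambda$ exceptional indices. Every active index ends the stage with $|g_i|\le\Lambda^2\lambda$.

Lemmas 4.2 and 4.3 give

$$
\alpha\lesssim R^{17/4}e\lambda,\qquad \beta m\lesssim R^{-15/4}e\lambda M .
$$

For an index that is not exceptional, the correction changes $z_i$ by less than $\lambda/\ell^2$. It therefore changes $W$ by a factor $M^{o(1)}$, up to a negligible term. Lemma 2.3(b) and Chernoff's inequality, with an additive allowance $C\Lambda$, give

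$$
R^{-2}M\lesssim M_{s+1}\lesssim R^{-1/2}M,\qquad \sum_i\max_jW_{ij}\lesssim R^2M. \tag{4.4}
$$

They also show that $\lesssim M$ components end within $\lambda$ of a corner.

The vector $h$ cancels the old errors exactly. The vector $h'$ moves only components near which $\phi$ is affine up to a negligible error. For an index that is not exceptional, Taylor's formula and Lemma 2.3(c) thus bound the new error by

$$
|g_i|\lesssim\beta+\alpha^2W_{i0}/\lambda+\sqrt\theta\,\lambda\max_jW_{ij}.
$$

Summing, and adding the exceptional indices, gives

$$
\|g\|_1\lesssim R^{-7/2}e\lambda M,\qquad \|g\|\lesssim R^{-7/2}e\lambda\sqrt M .
$$

The artificial part has norm at most $2\lambda M^{1/3}$. By (4.4), $\lambda_{s+1}M_{s+1}\gtrsim R^{-3}\lambda M$ and $\lambda_{s+1}\sqrt{M_{s+1}}\gtrsim R^{-2}\lambda\sqrt M$. This proves (H2) for the next stage.

For (H4), move the exceptional entries of $\zeta$ into $Y_s'$. The two pieces at a corner are perpendicular, so one of them has $|\nu_i^Te_i|\ge1/\sqrt2$. By Lemma 2.3(d), there are $\gtrsim M$ indices with $1\le|\zeta_i|\le2$ that end over this piece at distance at least $\lambda/\ell^2$ from the corners. The remainder $Y'_s$ spoils (4.1) for at most $Ck$ of them. Hence $\mathcal B_s$ exists. A later stage $s'$ moves $z_i$ by at most $2\ell_{s'}\lambda_{s'}$ if $i$ is active and not exceptional, and a frozen component keeps half of its distance. So only exceptional indices are ever discarded, and there are fewer than $b_s/5$ of them.

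We next show that $|\mathcal A_s|\le M_s^5$. Let $r$ be the last stage with $\lambda_r\ge4\lambda_sM_s$. Apart from exceptional indices, the members of $\mathcal A_s$ ended stage $r$ within $\lambda_r$ of a corner. Thus $|\mathcal A_s|\le M_r^{1+o(1)}$. By (4.4),

$$
M_{r+1}\le M_s(\lambda_{r+1}/\lambda_s)^3\le64M_s^4,
$$

which gives the claim. If there is no such $r$, the same estimate gives $M_1\le64M_s^4$, so $n\le M_s^5$.

It remains to treat the initial phase, where we write $R=R_0$. The comparison with ideal walks applies there as well. Since $p_\lambda$ is odd, Lemma 2.2 gives $|g_i|\lesssim R^{-60}$ at $w^0$. By Lemma 2.3(c), this bound persists for the indices that are not exceptional. Lemma 2.3(a) with $a=\omega$ gives $M_1\gtrsim nR^{-90}R^{-2}$. Hence

$$
\|g\|\lesssim R^{-60}\sqrt n,\qquad e_1\lambda_1\sqrt{M_1}\gtrsim R^{-59}\sqrt n .
$$

The artificial part has norm at most $CR^{60}n^{1/4}$, and every $|g_i|$ is at most $\Lambda_0^2$. This proves (H2) for $s=1$. Finally, Lemma 2.3(a) with $a=3\omega$ puts $\gtrsim nR^{-92}$ components within $\ell_0\lambda_1$ of $z=3\omega$. All but the exceptional ones freeze on the piece $x=\omega$ when freezing begins. Together with Lemma 4.4, this completes the induction. ∎

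## 5 Exact Solutions

The algorithm stops at the first stage $b$ with $M_b\le(\log n)^{1/6}$. At most $\log n$ indices are then active. It assigns the frozen indices to their pieces and tries all assignments for the active ones. For each assignment it solves the resulting linear system and tests (1.1).

We must show that some assignment succeeds. We will construct many points that satisfy all but a few equations exactly, and then apply the following lemma to those few equations.

**Lemma 5.1** *Fix $C_1\ge1$. Let $\mu$ be a probability measure on pairs $(\xi,U)$ in a Euclidean space, where $\|\xi\|\le1$ and $U$ is a $k$-dimensional subspace at distance at least $k^{-C_1}$ from $\xi$. Suppose that $\xi$ lies in any given ball of radius $1/k$ with probability at most $\exp(-k^{15})$. Let $H$ be standard Gaussian with $k$ rows. Then, with probability $1-o(1)$ as $k\to\infty$, a set of pairs of positive measure admits $y\in U$ with $\|y\|\le k^{-C_1}$ and $H(\xi+y)=0$.*

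Proof. Put $t=k^{-5}$ and start with the unit ball. Suppose that the current ball has center $o$ and radius $\varrho$, and that some cap $\{u^T(\xi-o)\ge t\}$ with $\|u\|=1$ has relative measure at least $\exp(-k^4)$. This cap lies in the ball with center $o+tu$ and radius $(\varrho^2-t^2)^{1/2}$, and we pass to that ball. The process stops after at most $k^{10}$ rounds, at a ball of measure at least $\exp(-k^{14})$. Condition $\mu$ on this ball.

Choose a unit vector $\hat o$ with $o\in\mathbb R\hat o$, and let $\xi^\perp$ be the part of $\xi$ orthogonal to $\hat o$. By the hypothesis on balls and the bound on caps, $\|\xi^\perp\|\ge1/2k$ outside a set of measure $3\exp(-k^4)$. Discard that set.

Condition on $H\hat o$, which has norm at most $2\sqrt k$ with probability $1-o(1)$. Put $\varepsilon=k^{-2C_1-4}$. The event $E_\xi=\{\|H\xi\|\le\varepsilon\}$ has conditional probability $\pi_\xi\ge\exp(-Ck^3)$. The variable

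$$
Z=\int \mathbf 1_{E_\xi}\,\pi_\xi^{-1}\,d\mu
$$

has mean $1-o(1)$.

For two independent samples, the correlation of $\xi^\perp$ and $\xi'^\perp$ is at most $2kt$ in absolute value, except with probability $2\exp(-k^4)$. Nelson's inequality [14] states that events depending on two standard Gaussian vectors with correlation $\vartheta$ satisfy

$$
\mathbb P(E\cap E')\le(\mathbb PE\,\mathbb PE')^{1/(1+|\vartheta|)} .
$$

Hence $\mathbb EZ^2\le e^{C/k}+2\exp(Ck^3-k^4)$, and $Z\to1$ in probability.

Call a pair *bad* if the least singular value of $H$ on $U$ is below $k^{-C_1-4}$. Fix a pair, and weight the law of $H$ by $\mathbf 1_{E_\xi}/\pi_\xi$. Resampling the column of $H$ along $\xi^\perp$ gives a standard Gaussian matrix $H'$. With $u=\xi^\perp/\|\xi^\perp\|^2$,

$$
Hy=H'\big(y-(u^Ty)\xi\big)+(u^Ty)H\xi .
$$

On $U$, the map $y\mapsto y-(u^Ty)\xi$ has least singular value at least $k^{-C_1}$. The last term has norm at most $2k\varepsilon\|y\|$. A square Gaussian matrix of order $k$ has least singular value below $1/k$ with probability $O(k^{-1/2})$ [7]. So the bad pairs contribute $o(1)$ to $\mathbb EZ$.

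With probability $1-o(1)$, therefore, $E_\xi$ holds for a set of positive measure of pairs that are not bad. For these pairs, the solution of $Hy=-H\xi$ in $U$ has norm at most $k^{-C_1}$. ∎

**Theorem 5.2** *With probability $1-o(1)$, problem (1.1) has a solution in which every index frozen by stage $b$ lies on its assigned piece.*

Proof. For the purposes of the proof, perform the correction of stage $b$. Let $w_b$ be the resulting point, and let $\|\cdot\|_b$ be the seminorm given by $\Omega$ at this time. From now on, $k=\lfloor M_b^{1/40}\rfloor$. Let $H$ be the last $k$ rows of $G$, and call all other rows of $B$ *visible*. Condition on the history and the visible rows. By Lemma 3.3, the law of $H$ is within $o(1)$ of $\gamma$ in total variation.

Let $\mathcal Y$ be the null space of the visible rows in the span of $\mathcal T,\mathcal N,\mathcal O$ and the artificial part of $w_b$. Its dimension is at most $M_b^6$. By Lemma 4.1, $\|\cdot\|_b$ is a norm on $\mathcal Y$. Apply Lemma 3.4 to one functional at a time, as in Lemma 4.4. With probability $1-o(1)$,

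$$
|\psi(y)|\le M_b^C\,\|y\|_b/\sqrt{\bar n},\qquad y\in\mathcal Y, \tag{5.1}
$$

whenever $\psi$ is the marker of stage $b$ or a coordinate of an active component. For a component frozen at stage $r$, the same bound holds with an additional factor $M_r^{1/10}$.

Now replace $H$ by an independent sample $\hat H$ from its conditional law, and continue the path. Enlarge $\mathcal K$ so that each $\mathcal X_0$ is orthogonal, for $\|\cdot\|_b$, to all steps taken since $w_b$. Theorem 4.5 applies to this run. Stop at the first stage with $M\le k^{1/4}$, and let $\lambda$ be its parameter. By (H1), $\lambda\ge\lambda_bM_b^{-3}$.

We take one last step. Let $h$ cancel the artificial coordinates and move each active component to a nearby point of $\Gamma$ with $\mathrm{dist}(z_i)\ge2\lambda$. By (H2) and Lemma 2.2, Lemma 4.2 applies with $a=1$. It gives $d=h+h'$ with $\|d\|\lesssim R^{1/4}\lambda\sqrt M$. The vector $h'$ moves components by much less than their distance from the corners.

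Delete from the present unknown block those combinations of the rows of $\hat H$ that are orthogonal to the multipliers found since $w_b$. This deletes $(1-o(1))k$ rows and leaves a block $G'$. Define $\mathcal T$ by the pieces at $w+d$. Let $y\in\mathcal T'\oplus\mathcal O'$ minimize $\Omega(y)$ subject to $G'(d+y)=0$.

Apply Lemma 3.4 on $\mathcal T'\oplus\mathcal O'\oplus\mathbb Rd$. In the notation of Lemma 4.3, there is no block $\Xi_N$, and $\Xi_K$ is a single row of length at least $k/2$. Hence

$$
\|a\|\le C\|d\|/\sqrt k\le\lambda k^{-1/3}.
$$

As in Lemma 4.4, $y$ moves an active component by at most $k^{C\delta}\|a\|$. It moves a component frozen at stage $r$ by at most $M_r^{1/10}$ times this amount.

So, with probability $1-o(1)$, we reach a point $w^*$ with the following properties. It satisfies the visible equations and has no artificial part. All its components lie on $\Gamma$ at distance at least $\lambda$ from the corners. Those frozen at a stage $r\le b$ lie on their assigned pieces at distance at least $\lambda_rM_r/4$.

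By Markov's inequality, we may assume that the run succeeds with conditional probability at least $1/2$. Put $\xi=w^*-w_b\in\mathcal Y$. By counting dimensions, $\mathcal Y$ contains a $k$-dimensional subspace $U$ of vectors that have no artificial part and are tangent to the pieces at $w^*$. Let $\mu$ be the law of $(\xi,U)$ given success. It depends only on the history and the visible rows.

Each step since $w_b$ has norm at most $2\lambda_b\sqrt{\bar n}$. Hence $\|\xi\|_b\le T$, where $T=M_b^{C\delta}\lambda_b\sqrt{\bar n}$. We apply Lemma 5.1 to $\xi/T$.

The marker of stage $b$ vanishes on $U$ and equals $-\lambda_bM_b^{1/3}$ on $\xi$. By (5.1), the distance from $\xi$ to $U$ is at least $Tk^{-C_1}$ for a large constant $C_1$. By (5.1) again, a vector $y\in U$ with $\|y\|_b\le Tk^{-C_1}$ keeps every component of $w^*+y$ on its piece.

It remains to check the hypothesis on balls. Let $\Delta$ be the first walk step after $w_b$. Given the matrix, $\Delta$ is uniform on a sphere of radius $\lambda_b\sqrt{\theta_b\bar n}$ in a space of dimension at least $\sqrt{M_b}/2$. The later steps are orthogonal to $\Delta$, apart from the vectors $d$, whose norms sum to at most $\lambda_bM_b$. So the component of $\xi$ along $\Delta$ is at least $\|\Delta\|_b/2$.

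If $\xi$ lies in a given ball of radius $T/k$, the center of that ball has norm at most $2T$. Its component along $\Delta$ is at least $\|\Delta\|_b/4\ge TM_b^{-C\delta}$. By concentration on the sphere, this has probability at most $\exp(-M_b^{0.45})\le\frac12\exp(-k^{15})$.

Lemma 5.1 now gives $w^*$ and $y$ with $H(\xi+y)=0$. Since $H(w_b-w^0)=0$, the point $w^*+y$ satisfies all the equations. Its components give the required solution. ∎

Proof of Theorem 1.1. Almost surely, the linear system of every assignment is nonsingular. By Theorems 4.5 and 5.2, the enumeration therefore finds a solution with probability $1-o(1)$. The algorithm gives up if (H1) fails or if a step is undefined. It makes at most $n$ queries, and each costs $O(\bar n^3)$ operations. It then solves at most $3^{\log n}$ systems of order $n$. The total is $O(n^{46})$. ∎

## 6 Concluding Remarks

If the coefficient $\sigma$ in (2.1) is held constant, then $p_\lambda$ becomes the function of Gabriel and Moré with a normal density. Our smoothing is thus a nonlinear version of the Gaussian smoothing that they asked about. The property that matters is that it solves a diffusion equation. We do not claim that the linear Gaussian smoothing has the same guarantee.

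The exponent in Theorem 1.1 comes almost entirely from the dummy coordinates, which serve to simplify Lemma 3.4. The dimension beyond which our estimates apply is also very large, so the theorem makes no claim about practical performance.

The proof uses the rotation invariance of the graph of $A$. It also uses that the cube is centered at the origin and that $q$ is bounded, so that the starting point lies near the smoothed curve. Matrices with independent entries, and general bounds, are not covered.
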